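# Caching-Aided Coded Multicasting with Many Worst-Case Requests and Few Packets per File

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared link caching network, each of $n$ users caches the equivalent of $M$ files and requests $L$ files from a library of size $m$. When requests are random and $L$ is large, users can cache whole files with no loss in the order of the rate. We ask whether many requests still replace file splitting when one placement must serve *every* request pattern. We consider uncoded placement with $B$ equal packets per file and arbitrary delivery. We assume that $m/L\to\infty$ at most polynomially in $n$, that $M/m$ is bounded away from $1$ with $m/M=(m/L)^{o(1)}$, and that $L\ge\max\{n^32^n,B\}$. For $B=1$ and for $B\to\infty$, we show that the optimal min-max rate is asymptotic to
$$L\left(\frac mM-1+\frac{\ln(m/L)}{\ln(m/(m-M))}\cdot\frac{H_b}{B}\right),\qquad b=\min\{B,\lfloor\ln(m/L)\rfloor\},$$
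where $H_b$ is the $b$-th harmonic number. For bounded $B\ge2$, the expression is correct up to a constant factor. In this regime, whole-file caching therefore loses a factor $\Theta(\log(m/L))$, and on the order of $\log(m/L)\log\log(m/L)$ packets per file are necessary and sufficient for order-optimality. The lower bounds hold for every $L\ge1$.

## I. Introduction

Caches at the wireless edge reduce traffic in two ways. They serve some requests locally, and they provide side information that lets one coded transmission serve many users. The second gain is usually obtained by cutting each file into a very large number of packets.

In [1], [2], Maddah-Ali and Niesen characterized the min-max rate of the shared link caching network within a constant factor. The work of [3] extended this to $L$ requests per user, using $B=\binom{n}{nM/m}$ packets per file. In [4], a large class of random placements with clique cover delivery was shown to need $B$ exponential in the coding gain. The construction in [5] attains rate $n^{\varepsilon}$ for single requests with $B=n$, and constructions with $B$ linear in $n$ continue to appear [6]. Greedy delivery algorithms are studied in [7] for finite $B$ and in [8] for whole files.

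In [9], Ji, Tulino, Llorca and Caire observed that the number of requests can play the role of the number of packets. Under their Scalar Uniform Placement (SUP), each user caches $M$ whole files at random. When $L$ exceeds a threshold exponential in $n$, the *average* rate is at most $(1+o(1))L(m/M-1)$, as with unlimited splitting. They close by pointing to the balance between $B$ and $L$.

In this work, we study that balance for the *min-max* rate, which is the rate needed to avoid outage. With unlimited splitting, all files look alike to the caches. With few packets, some files are poorly cached by some groups of users, and the requests may fall on exactly those files. To our knowledge, the cost of this effect has not been determined.

We make three contributions, all for uncoded placement in the regime stated in the abstract and formalized in Section II.

1. We give a zero-forcing delivery scheme and determine the min-max rate of a random placement, up to a factor $1+o(1)$, for every $B\le L$.
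2. We prove that no placement does asymptotically better when $B=1$ or $B\to\infty$, even with nonlinear delivery. This locates the threshold for order-optimality at $B=\Theta(\log(m/L)\log\log(m/L))$.
3. We show that the local chromatic index coding of [3], [9] loses a factor of at least $2-o(1)$ under SUP, so a different delivery scheme is needed to reach the optimum.

Several ingredients are known. Our elementary code is a transposed form of the MDS codes in [10], and emulates the zero-forcing of [11] on a single link. Serving a packet through a smaller set of caches than the one that holds it appears in [4]. The analysis uses an inequality of Talagrand [12]. The converse starts from the acyclic index coding bound [13], averaged over user orders as in [14], [15]. For $B=1$, its counting step resembles the degree bound for dispersers [16]. For $B\to\infty$, one order of the users must work at many scales at once, and we obtain it by a variant of dependent random choice [17].

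## II. Network Model

A source holds $m$ files of $F$ bits and is connected to users $[n]=\{1,\dots,n\}$ by a noiseless shared link.

**Definition 1 (Caching Phase).** Each file is divided into $B$ equal packets. A *$B$-packet placement* $\mathbf C$ stores at most $MB$ of the $mB$ packets, uncoded, at each user, where $MB$ is an integer. Different files may be treated differently. The *pattern* of a packet is the set of users storing it. ◊

**Definition 2 (Delivery Phase).** Each user $u$ requests a set $D_u$ of $L$ files. The placement and the requests are known to all. The source sends a codeword, from which each user must recover its files exactly with the help of its cache. The code may be nonlinear and may subdivide packets. ◊

**Definition 3 (Min-Max Rate).** $R(\mathbf C)$ is the infimum of the values $R$ such that, for some $F$, a codeword of at most $RF$ bits suffices for every $(D_1,\dots,D_n)$. We let $R_B^*$ be the minimum of $R(\mathbf C)$ over $B$-packet placements. ◊

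Write $(z)_+=\max\{z,0\}$ and $H_b=\sum_{i=1}^b1/i$, and set
$$\gamma=\frac Mm,\qquad \kappa=\ln\frac1{1-\gamma},\qquad \ell=\ln\frac mL,\qquad b=\min\{B,\lfloor\ell\rfloor\},$$
$$\Phi=\frac{1-\gamma}{\gamma}+\frac{\ell}{\kappa}\cdot\frac{H_b}{B}.\tag{1}$$
Limits are taken along sequences of parameters with $n\to\infty$. We use two conditions, where $\delta>0$ is fixed.

- **(C1)** $\ell\to\infty$, $\ell=O(\ln n)$, $\gamma\le1-\delta$, and $\ln(1/\gamma)=o(\ell)$.
- **(C2)** $L\ge n^32^n$ and $L\ge B$.

For example, (C1) holds when $m=nL$ and $M/m\in(0,1)$ is fixed. Under (C1), we have $\gamma\le\kappa\le\gamma/(1-\gamma)\le\gamma/\delta$. Hence $\kappa=O(1)$, $\Phi\ge\delta$, and
$$\delta+\frac{\ell H_b}{B}\le\kappa\Phi\le1+\frac{\ell H_b}{B}.\tag{2}$$

## III. Achievability

### A. Uniform Packet Placement (UPP)

Under UPP, each user independently stores a uniformly random set of $MB$ of the $mB$ packets. For $B=1$ this is SUP. For $B>1$ it differs from the vector placement of [9], which fixes the number of cached packets of every file.

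Let $\mu_\theta$ be the law of a subset of $[n]$ that contains each user independently with probability $\theta$, and let $\mu=\mu_\gamma$. In the *independent model*, the patterns of the packets are i.i.d. with law $\mu$. UPP is this model conditioned on every cache holding exactly $MB$ packets. Since $MB$ is the most likely cache size, every event $E$ satisfies
$$\mathbb P_{\rm UPP}(E)\le(mB+1)^n\,\mathbb P_{\rm ind}(E).\tag{3}$$

### B. Coded Multicast Delivery

We view packets as symbols of $\mathbb F_{2^{F/B}}$, where $2^{F/B}\ge n$, and assign distinct field elements $\beta_1,\dots,\beta_n$ to the users.

**Definition 4 (Block).** A block $(S,k)$ has one slot for each user in $S\subseteq[n]$. The slot of $u$ *accepts* a packet with pattern $C$ if $u\notin C$ and $|S\setminus C|\le k$. ◊

**Lemma 1.** If each slot of a block $(S,k)$ holds at most one accepted packet, then $k$ packet transmissions deliver these packets to the owners of the slots.

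*Proof.* Let $w_u$ be the packet in the slot of $u$, with pattern $C_u$. Send the $k$ coefficients of
$$\sum_u w_u\prod_{v\in S\setminus(C_u\cup\{u\})}(z-\beta_v),$$
a polynomial in $z$ of degree less than $k$. User $v$ evaluates it at $\beta_v$. For $u\ne v$, either $v$ stores $w_u$ or the term of $w_u$ vanishes. The coefficient of $w_v$ is nonzero. ∎

For $k=1$ this is the usual XOR. Longer blocks accept poorly cached packets. To determine how long they must be, define, for a nonempty family $\mathcal A$ of patterns,
$$d(S,\mathcal A)=\min_{C\in\mathcal A}|S\setminus C|.$$
The next lemma is due to Talagrand [12, Theorem 2.3.4]. We include its short proof.

**Lemma 2.** Let $\theta\in(0,1)$ and $\lambda,\alpha>0$ satisfy
$$(1-\theta+\theta e^\lambda)(1-\gamma+\gamma e^{-\lambda/\alpha})^\alpha\le1.$$
If $S\sim\mu_\theta$, then $\mathbb E\,e^{\lambda d(S,\mathcal A)}\le\mu(\mathcal A)^{-\alpha}$.

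*Proof.* We use induction on $n$, the case $n=0$ being trivial. Consider the following families on $[n-1]$:
$$\mathcal A'=\{C\setminus\{n\}:C\in\mathcal A\},\qquad \mathcal A''=\{C\setminus\{n\}:n\in C\in\mathcal A\}.$$
Put $z=\mu(\mathcal A'')/\mu(\mathcal A')\in[0,1]$. Then $\mu(\mathcal A)\le(1-\gamma+\gamma z)\mu(\mathcal A')$.

Let $S'=S\setminus\{n\}$. If $n\notin S$, then $d(S,\mathcal A)=d(S',\mathcal A')$. Otherwise, $d(S,\mathcal A)\le\min\{1+d(S',\mathcal A'),\,d(S',\mathcal A'')\}$. By induction,
$$\mu(\mathcal A)^\alpha\,\mathbb E\,e^{\lambda d(S,\mathcal A)}\le\big(1-\theta+\theta\min\{e^\lambda,z^{-\alpha}\}\big)(1-\gamma+\gamma z)^\alpha.$$
The right side increases on $[0,e^{-\lambda/\alpha}]$. On $[e^{-\lambda/\alpha},1]$, its logarithm is convex in $\ln z$. Its maximum is therefore attained at $z=e^{-\lambda/\alpha}$ or $z=1$, and is at most $1$. ∎

Fix $\varepsilon\in(0,1/4)$ and set
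$$\tau=\kappa+\ln\frac1\varepsilon,\qquad\theta=\frac{(1-\varepsilon)^2\kappa}{\tau},\qquad c=\Big\lceil\frac1\varepsilon\ln\frac1\varepsilon\Big\rceil.$$
Lemma 2 applies with $\lambda=\varepsilon$ and $\alpha=\varepsilon/\tau$, because
$$1-\theta+\theta e^\varepsilon\le e^{\theta\varepsilon/(1-\varepsilon)}=e^{(1-\varepsilon)\kappa\alpha},\qquad 1-\gamma+\gamma e^{-\tau}=(1-\gamma)(1+\varepsilon\gamma)\le e^{-(1-\varepsilon)\kappa}.$$
If $\mu(\mathcal A)=e^{-x}$, Markov's inequality then gives
$$\mathbb P\big(d(S,\mathcal A)\le c+x/\tau\big)\ge1-\varepsilon.\tag{4}$$

The scheme depends on the placement through one property. Let $N(D,\mathcal A)$ be the number of packets of the files in $D$ whose pattern lies in $\mathcal A$.

**Definition 5 (Profile).** Let $\phi:[0,\infty)\to[0,\infty)$ be nonincreasing and integrable, and let $\Delta\ge0$. A placement has *profile* $(\phi,\Delta)$ if, for every set $D$ of $L$ files and every nonempty $\mathcal A$,
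$$N(D,\mathcal A)\le LB\Big[\mu(\mathcal A)+\phi\Big(\ln\frac1{\mu(\mathcal A)}\Big)\Big]+B\Delta.\qquad◊$$

**Lemma 3.** If $n\ge2$ and $\mathbf C$ has profile $(\phi,\Delta)$, then
$$R(\mathbf C)\le L\left[\frac{1-\gamma}{\gamma}+\frac{\int_0^\infty\phi+\tau(c+1)\phi(0)}{(1-\varepsilon)^3\kappa}\right]+n\Delta+n^22^n.\tag{5}$$

*Proof.* Let $G(k)=\phi\big(\tau(k-1-c)_+\big)/(1-\varepsilon)$ for $1\le k\le n$, and let $G(n+1)=0$. For each $S\subseteq[n]$, prepare two kinds of blocks:

- $\lceil LB\mu(S)(1-\gamma)/\gamma\rceil$ blocks $(S,1)$, which are the transmissions of [2];
- for each $k\in[n]$, a further $\lceil LB\,(G(k)-G(k+1))\,\mu_\theta(S)/\theta\rceil$ blocks $(S,k)$.

Fix the requests and a user $u$. Take any nonempty set of packets that $u$ requests and does not store. Let $\mathcal A$ be the family of their patterns, with $\mu(\mathcal A)=e^{-x}$. We count the slots of $u$ that accept at least one of these packets.

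Blocks of the first kind with $S=C\cup\{u\}$, $C\in\mathcal A$, supply at least $LB\mu(\mathcal A)$ slots. Blocks of the second kind supply at least
$$\frac{LB}{\theta}\sum_{S\ni u}\mu_\theta(S)\,G(d(S,\mathcal A))=LB\;\mathbb E_{S\sim\mu_\theta}\,G\big(d(S\cup\{u\},\mathcal A)\big)\ge LB\phi(x),$$
by (4) and $d(S\cup\{u\},\mathcal A)\le1+d(S,\mathcal A)$.

By the profile condition, the packets outnumber these slots by at most $B\Delta$. The deficiency form of Hall's theorem therefore matches all but at most $B\Delta$ of the packets needed by $u$ to distinct accepting slots. Different users own different slots, so the $n$ matchings are compatible. We send the blocks by Lemma 1 and the unmatched packets uncoded.

The total number of packet transmissions, including rounding, is at most
$$LB\frac{1-\gamma}{\gamma}+\frac{LB}{\theta}\sum_{k=1}^nG(k)+n^22^n+nB\Delta.$$
Since $(1-\varepsilon)\sum_kG(k)\le(c+1)\phi(0)+\tau^{-1}\int_0^\infty\phi$, we obtain (5). ∎

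### C. Achievable Rate

**Theorem 1.** Under (C1) and (C2), the placement drawn by UPP satisfies, with probability $1-o(1)$,
$$R(\mathbf C)\le(1+o(1))L\Phi.$$

We first find the profile of UPP.

**Lemma 4.** Let $\ell'=\ell/(1-2\varepsilon)$ and $\phi_0=\min\{1,\sqrt{\ell/B}+2e^{-\ell}\}$. With probability at least $1-(2/e)^{2^n}$, UPP has the profile given by $\phi(0)=\phi_0$ and
$$\phi(x)=\min\Big\{\phi_0,\ \frac{\min\{B,\lfloor\ell'/x\rfloor\}}{B}+5e^{-\varepsilon x}\Big\},\qquad\Delta=2^n+n\ln(mB+1).$$

*Proof.* Work in the independent model, and fix $\mathcal A$ with $a=\mu(\mathcal A)=e^{-x}$. The variables $Y_f=N(\{f\},\mathcal A)$ are independent copies of $Y\sim\mathrm{Bin}(B,a)$. For any $y\ge0$ and all $D$ simultaneously,
$$N(D,\mathcal A)\le Ly+\sum_{f=1}^m(Y_f-y)_+.$$
Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac1B\sum_f(Y_f-y)_+\Big)\le\exp\Big(\frac{2m}{B}\,\mathbb E(Y-y)_+\Big).$$
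Thus, except with probability $e^{-\Delta}$, every $D$ satisfies
$$N(D,\mathcal A)\le LB\,h(y)+B\Delta,\qquad h(y)=\frac{y+2e^\ell\,\mathbb E(Y-y)_+}{B}.$$
We consider three choices of $y$.

1. For $y=B$, we have $h(y)=1$.
2. For $y=Ba+\sqrt{B\ell}$, Hoeffding's inequality gives $\mathbb E(Y-y)_+\le Be^{-2\ell}$. Hence $h(y)\le a+\sqrt{\ell/B}+2e^{-\ell}$.
3. For $x>0$ and $y=\lfloor\max\{eBa^\varepsilon,\ell'/x\}\rfloor$, we have
$$\mathbb E(Y-y)_+\le\mathbb E\binom{Y}{y+1}\le\Big(\frac{eBa}{y+1}\Big)^{y+1}\le e^{-(1-\varepsilon)x(y+1)}\le e^{-\ell-\varepsilon x}.$$
Hence $h(y)\le\lfloor\ell'/x\rfloor/B+(e+2)e^{-\varepsilon x}$.

The best of these choices depends only on $\mathcal A$ and gives $h(y)\le a+\phi(x)$. A union bound over the at most $2^{2^n}$ families, followed by (3), proves the lemma. ∎

*Proof of Theorem 1.* Choose a constant $x_0\ge2$ with $5e^{-\varepsilon x_0}\le\varepsilon^2$. Since $\ell'\le2\ell$,
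$$\int_0^\infty\phi\le x_0\phi_0+\frac1B\sum_{i=1}^B\Big(\frac{\ell'}{i}-x_0\Big)_++\varepsilon\le x_0\phi_0+\frac{\ell'H_b}{B}+\varepsilon.$$

Next, $\phi_0=o(\kappa\Phi)$. If $B\le\sqrt\ell$, this follows from $\phi_0\le1$ and $\kappa\Phi\ge\sqrt\ell$. Otherwise $H_b\ge\frac12\ln\ell$, and (2) gives $\kappa\Phi\ge\max\{\delta,\sqrt{2\delta\ell\ln\ell/B}\}$, which again suffices.

For fixed $\varepsilon$, both $\tau$ and $c$ are bounded. Moreover, $mB\le n^{O(1)}L^2$, so (C2) gives $n\Delta+n^22^n=o(L)$. Substituting into (5) yields
$$\frac{R(\mathbf C)}{L\Phi}\le\frac1{(1-\varepsilon)^3}\Big(\frac1{1-2\varepsilon}+\frac\varepsilon\delta\Big)+o(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## IV. Converse

In this section, we assume (C1) and take $n$ large. The placement is arbitrary unless stated otherwise. Set
$$T=\lceil\ell^2/\kappa\rceil,\qquad\eta=TL/m.$$
Then $T=e^{o(\ell)}\le n$ and $\ln(1/\eta)=(1-o(1))\ell$.

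Let $\mathcal I_i$ be the collection of all sets of $i$ packets from a common file. A user *misses* such a set if it stores none of its packets. Given a sequence $u_1,\dots,u_T$ of distinct users, let $X_t(f)$ count the packets of file $f$ stored by none of $u_1,\dots,u_t$. The fraction of $\mathcal I_i$ missed by all of these $t$ users is
$$P_i(t)=\frac1m\sum_{f=1}^m\binom{X_t(f)}{i}\Big/\binom Bi,$$
which is nonincreasing in both $i$ and $t$. Let $J_i$ be the largest $t\in\{0,\dots,T\}$ with $P_i(t)\ge\eta$. Then $J_1\ge J_2\ge\dots\ge J_B$.

**Lemma 5.** For every such sequence and every integer $0\le r\le T$,
$$\frac{R(\mathbf C)}{L}\ge\frac{(1-\gamma)r}{1+\gamma r}+\frac1B\sum_{i=1}^B(J_i-r)_+.$$

*Proof.* Suppose that $u_1,\dots,u_T$ request disjoint sets $D_1,\dots,D_T$. Let $\mathcal P_t$ consist of the packets of $D_t$ stored by none of $u_1,\dots,u_t$. Set all packets outside $\bigcup_t\mathcal P_t$ to zero. The cache of $u_t$ is then determined by $\mathcal P_1,\dots,\mathcal P_{t-1}$. By induction, the codeword determines every $\mathcal P_t$, so
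$$B\,R(\mathbf C)\ge\sum_{t=1}^T\sum_{f\in D_t}X_t(f).\tag{6}$$

Permute the first $r$ users at random, and independently choose disjoint sets $D_1,\dots,D_r$ uniformly. Consider a packet stored by $z$ of these users. On average, it is counted in $X_t$ for $(r-z)/(z+1)$ values of $t\in[r]$. This function is convex and decreasing, and the mean of $z$ over all packets is at most $\gamma r$. The first $r$ terms of (6) therefore have expected sum at least $LB(1-\gamma)r/(1+\gamma r)$. Fix an outcome attaining this value.

For $t>r$, the permutation does not affect $X_t$. Let $i(t)=|\{i:J_i\ge t\}|$. At least $\eta m=TL$ files have $X_t(f)\ge i(t)$, so we can choose $D_t$ among them, disjoint from the earlier sets. Finally, $\sum_{t>r}i(t)=\sum_i(J_i-r)_+$. ∎

For a random placement, $J_i$ is about $\ell/(\kappa i)$, which explains the harmonic number in (1). For a designed placement, a sequence with large $J_i$ may have small $J_{i'}$. The next lemma finds one sequence that is good on average over several scales.

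**Lemma 6.** Let $1\le i_1<\dots<i_s\le B$ satisfy $\sum_ki_k=o(\ell)$ and $i_s-1=o(B)$. Then some sequence of $T$ distinct users has either $J_1=T$ or
$$\sum_{k=1}^si_kJ_{i_k}\ge(1-o(1))\frac{s\ell}{\kappa}.$$

*Proof.* Put
$$\gamma'=\frac{\gamma B}{B-i_s+1},\qquad\xi=\frac\gamma\ell,\qquad\kappa'=\ln\frac1{1-\gamma'},\qquad\kappa''=\kappa'+2\ln\frac1{1-\xi}.$$
By (C1), both $\kappa'$ and $\kappa''$ equal $(1+o(1))\kappa$, and $\ln(1/\xi)=o(\ell)$.

*Step 1: Every user misses many packet sets.* Let $i\le i_s$. A user storing $z$ packets of a file misses a fraction
$$\binom{B-z}{i}\Big/\binom Bi\ge\Big(1-\frac{z}{B-i_s+1}\Big)_+^{\,i}$$
of the $i$-sets of that file. The mean of $z$ over the files is at most $\gamma B$. By Jensen's inequality, every user misses at least a fraction $q_k=e^{-\kappa'i_k}$ of $\mathcal I_{i_k}$.

*Step 2: Many tuples are missed by many users.* Draw $I_k\in\mathcal I_{i_k}$ uniformly and independently for $k\in[s]$. Call $I=(I_1,\dots,I_s)$ *good* if, for every $k$, at least $\pi_kn$ users miss all of $I_1,\dots,I_k$, where
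$$\pi_k=\prod_{j\le k}(1-\xi)q_j.$$
In any fixed nonempty set of users, the fraction missing $I_k$ has mean at least $q_k$, by Step 1. It is therefore at least $(1-\xi)q_k$ with probability at least $\xi q_k$. Applying this successively to the users who miss $I_1,\dots,I_{k-1}$ gives
$$\mathbb P(I\text{ is good})\ge\prod_{k=1}^s\xi q_k.\tag{7}$$

*Step 3: Choosing the sequence.* Draw distinct users $u_1,\dots,u_T$ uniformly, independently of $I$. Call scale $k$ *active* at time $t$ if $P_{i_k}(t-1)\ge\eta$. By monotonicity, the active scales form an initial segment $\{1,\dots,a_t\}$. The number $a_t$ depends only on $u_1,\dots,u_{t-1}$. Define
$$Z=\prod_{t=1}^T\ \prod_{k\le a_t}e^{\kappa''i_k}\,\mathbf 1\{u_t\text{ misses }I_k\}.$$

Since $T/(\xi\pi_s)=e^{o(\ell)}$ and $\ell=O(\ln n)$, we have $T\le\xi\pi_sn$. Fix a good $I$ and condition on $u_1,\dots,u_{t-1}$. If $a_t\ge1$, then $u_t$ misses $I_1,\dots,I_{a_t}$ with probability at least
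$$\pi_{a_t}-\frac Tn\ge(1-\xi)\pi_{a_t}\ge\prod_{k\le a_t}e^{-\kappa''i_k}.$$
Hence the factor of $Z$ at each time has conditional mean at least $1$, and $\mathbb E[Z\mid I]\ge1$. By (7), $\mathbb EZ\ge\prod_k\xi q_k$.

Now fix the sequence and average over $I$ instead. Scale $k$ is active exactly for $t\le t_k=\min\{T,J_{i_k}+1\}$. Since the $I_k$ are independent, some sequence satisfies
$$\prod_{k=1}^se^{\kappa''i_kt_k}P_{i_k}(t_k)\ge\prod_{k=1}^s\xi q_k.$$
If this sequence has $J_1<T$, then $t_k=J_{i_k}+1$ and $P_{i_k}(t_k)<\eta$ for every $k$. Taking logarithms,
$$\kappa''\sum_ki_k(J_{i_k}+2)\ge s\ln\frac\xi\eta=(1-o(1))s\ell.$$
The claim follows because $\sum_ki_k=o(\ell/\kappa)$. ∎

For UPP, a stronger statement holds. Put $\ell_0=\ln(1/(2\eta))=(1-o(1))\ell$.

**Lemma 7.** Assume also (C2). With probability $1-o(1)$, UPP has the following property. For every $U\subseteq[n]$ and $i\le B$ with $\kappa i|U|\le\ell_0$, at least a fraction $\eta$ of $\mathcal I_i$ is missed by all users in $U$.

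*Proof.* In the independent model, $m$ times this fraction is a sum of $m$ independent $[0,1]$-valued variables. Its mean is $me^{-\kappa i|U|}\ge2TL$. By Chernoff's bound, it falls below $TL$ with probability at most $e^{-L/4}$. By (3) and (C2), the total failure probability is at most $2^nB(mB+1)^ne^{-L/4}=o(1)$. ∎

## V. Scalar Caching Placement ($B=1$)

**Theorem 2.** Under (C1), for every $L\ge1$,
$$R_1^*\ge(1-o(1))\,L\,\frac{\ln(m/L)}{\ln(m/(m-M))}.$$
If (C2) also holds, then with probability $1-o(1)$, SUP with the delivery of Section III attains this bound within a factor $1+o(1)$.

*Proof.* Apply Lemma 6 with $s=1$ and $i_1=1$, and then Lemma 5 with $r=0$. For any $B$, this gives
$$R_B^*\ge(1-o(1))\frac{L\ell}{\kappa B}.\tag{8}$$
For $B=1$, (2) gives $\Phi=(1+o(1))\ell/\kappa$, so Theorem 1 matches (8). ∎

SUP is thus asymptotically the best whole-file placement in this regime. Its min-max rate nevertheless exceeds $L(m/M-1)$ by a factor $\Theta(\ell)$.

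We next compare with the delivery of [3], [9]. Its conflict graph has a vertex for each pair of a user and a packet that the user needs. There is an edge from $(u,w)$ to $(u',w')$ if $w'\ne w$ and $u$ does not store $w'$. The local chromatic number $\chi_{\rm lc}$ is the minimum, over proper colorings of the underlying undirected graph, of the largest number of colors in a closed out-neighborhood. For $B=1$, local chromatic index coding has rate $\chi_{\rm lc}$.

**Theorem 3.** Under (C1) and (C2) with $B=1$, with probability $1-o(1)$, SUP admits requests for which $\chi_{\rm lc}\ge(2-o(1))R_1^*$.

*Proof.* Let $k=\lfloor\ell_0/\kappa\rfloor-2$. Take $2k+1$ users labeled by $\mathbb Z_{2k+1}$ and one further user $v$. By Lemma 7, each set $U_j=\{v,j,j+1,\dots,j+k\}$ jointly misses at least $TL\ge(2k+2)L$ files. We can thus choose disjoint requests such that all of $U_j$ miss the files of user $j$, and $v$ misses its own files.

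For distinct $j,j'\in\mathbb Z_{2k+1}$, either $j'\in U_j$ or $j\in U_{j'}$. The $(2k+1)L$ vertices of these users therefore form a clique in the undirected graph. They all lie in the out-neighborhood of any vertex of $v$. Hence $\chi_{\rm lc}\ge(2k+1)L=(2-o(1))L\ell/\kappa$, and Theorem 2 completes the proof. ∎

## VI. Vector Caching Placement ($B>1$)

**Theorem 4.** Assume (C1).

1. If $B\to\infty$, then $R_B^*\ge(1-o(1))L\Phi$ for every $L\ge1$. If (C2) also holds, then $R_B^*=(1+o(1))L\Phi$.
2. Under (C2), with no further assumption on $B$, we have $R_B^*=\Theta(L\Phi)$. Moreover, UPP has rate $(1+o(1))L\Phi$ with probability $1-o(1)$.

*Proof.* All upper bounds follow from Theorem 1.

For part 1, note that $b\to\infty$, and fix $\varepsilon\in(0,1)$. Define $i_0=0$, $i_1=1$, and $i_k=\lceil i_{k-1}/(1-\varepsilon)\rceil$ for $k\ge2$. Let $s$ be the largest index with $i_s\le b/\ln b$. Then
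$$i_k-i_{k-1}\ge\varepsilon i_k,\qquad\sum_{k=1}^si_k\le\frac{b}{\varepsilon\ln b},\qquad s=(1+o(1))\frac{\ln b}{\ln(1/(1-\varepsilon))}.$$
These scales satisfy the hypotheses of Lemma 6. Take the sequence it provides, and apply Lemma 5 with $r=\lceil(\ln b)/\kappa\rceil$. Since $\gamma r\to\infty$, the first term of Lemma 5 is $(1-o(1))(1-\gamma)/\gamma$.

If $J_1=T$, then $\sum_i(J_i-r)_+\ge T-r\ge\ell H_b/\kappa$ for large $n$. Otherwise, monotonicity of $J_i$ and the estimate $r\sum_ki_k=O(\ell/\kappa)$ give
$$\sum_{i=1}^B(J_i-r)_+\ge\varepsilon\sum_{k=1}^si_k(J_{i_k}-r)\ge(1-o(1))\frac{\varepsilon s\ell}{\kappa}\ge(1-\varepsilon-o(1))\frac{\ell H_b}{\kappa}.$$
In both cases, $R(\mathbf C)\ge(1-\varepsilon-o(1))L\Phi$. Since $\varepsilon$ is arbitrary, part 1 follows.

For part 2, every subsequence has a further subsequence along which $B$ is constant or tends to infinity. Part 1 covers the second case. For constant $B$, (2) gives $\Phi=(1+o(1))\ell H_B/(\kappa B)$, so (8) shows $R_B^*=\Omega(L\Phi)$. Under UPP, Lemma 7 gives $J_i\ge\lfloor\ell_0/(\kappa i)\rfloor$ for all $i\le B$. Lemma 5 with $r=0$ then yields $R(\mathbf C)\ge(1-o(1))L\Phi$. ∎

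Let $R^*$ denote the optimal min-max rate with unrestricted caching functions.

**Corollary 1.** Under (C1) and (C2),
$$R_B^*=O(R^*)\iff B=\Omega\Big(\ln\frac mL\,\ln\ln\frac mL\Big),$$
$$R_B^*=(1+o(1))L\Big(\frac mM-1\Big)\iff B=\omega\Big(\ln\frac mL\,\ln\ln\frac mL\Big).$$

*Proof.* Using the scheme of [1] $L$ times gives $R^*\le L/\gamma$. The cut-set bound [3, Theorem 5] states that
$$R^*\ge Lj-\frac{jM}{\lfloor\lfloor m/L\rfloor/j\rfloor}\qquad\text{for }1\le j\le\min\{n,\lfloor m/L\rfloor\}.$$
Taking $j=\lceil1/(4\gamma)\rceil$ shows that $R^*=\Theta(L/\gamma)=\Theta(L/\kappa)$. By Theorem 4 and (2),
$$R_B^*/R^*=\Theta(1+\ell H_b/B).$$
If $B\le\ell$, then $\ell H_b/B\ge H_{\lfloor\ell\rfloor}\to\infty$, since $H_B/B$ decreases in $B$. If $B>\ell$, then $\ell H_b/B=(1+o(1))\ell\ln\ell/B$. This proves the first equivalence. Either side of the second equivalence then forces $B\to\infty$, so it follows from part 1 of Theorem 4. ∎

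For example, let $m=nL$ and $M=m/2$, with $L\ge n^32^n$. The best whole-file placement has min-max rate $(1+o(1))L\log_2n$. With $B\sim\beta\ln n\ln\ln n$ packets per file, for a constant $\beta>0$, the optimal rate is asymptotic to $L(1+1/(\beta\ln2))$. For even $n$, the scheme of [3] reaches rate at most $L$ with $\binom{n}{n/2}$ packets per file.

The characterization has limits. For bounded $B\ge2$, it determines the leading constant for UPP, but for the best placement only within a factor $H_B$. Achievability requires $L$ exponential in $n$, as does the scalar result of [9], and we have not determined how far $L$ can be reduced. Coded placement and caches too small to satisfy (C1) are not covered.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848.

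[3] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "Caching and coded multicasting: Multiple groupcast index coding," arXiv:1402.4572.

[4] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, "Finite-length analysis of caching-aided coded multicasting," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[5] K. Shanmugam, A. M. Tulino, and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa-Szemerédi graphs," arXiv:1701.07115.

[6] J. Wang, G. Pang, M. Cheng, J. Wu, and X. Cao, "Coded caching with linear subpacketization via Hamming distance and linear codes," arXiv:2611.37824.

[7] M. Ji, K. Shanmugam, G. Vettigli, J. Llorca, A. M. Tulino, and G. Caire, "An efficient multiple-groupcast coded multicasting scheme for finite fractional caching," arXiv:1511.07539.

[8] S. A. Saberali, L. Lampe, and I. Blake, "Decentralized coded caching without file splitting," arXiv:1708.07493.

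[9] M. Ji, A. Tulino, J. Llorca, and G. Caire, "Caching-aided coded multicasting with multiple random requests," arXiv:1511.07542.

[10] K. Shanmugam, A. G. Dimakis, and M. Langberg, "Local graph coloring and index coding," arXiv:1301.5359.

[11] S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, "Multi-server coded caching," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[12] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995; arXiv:math/9406212.

[13] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[14] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," arXiv:2001.04810.

[15] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

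[16] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, no. 1, 2000.

[17] J. Fox and B. Sudakov, "Dependent random choice," *Random Structures & Algorithms*, vol. 38, 2011.
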